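\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\def\endpf{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact controllability of linear and quasilinear parabolic equations under mobile controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $y_t-\dv(a(y)\nabla y)=uy\chi_{\omega(t)}$ with Dirichlet conditions in a smooth bounded domain of any dimension, where $a\in C^2$, $\inf a>0$, and $u$ is a bounded control. We prove that the mobile control reaches at time $T$ exactly the same states as a control acting on the whole domain if and only if the region swept by $\omega(t)$ has uniformly positive density in the small parabolic cylinders that end at time $T$. The reachable set is then an explicit class of positive functions of Zygmund type, the same for all $T$ and all bounded, nonnegative, nonzero initial data. The same condition is necessary and sufficient in the additive case. It also characterizes exact controllability in $H^1_0$, by $L^2$ controls, of linear equations whose coefficients are continuous, and Lipschitz in space. For a small moving ball, a speed of order $1/(T-t)$ suffices, and this order is optimal. For the linear equations, one moving point with a scalar input already reaches every state of $H^1_0$.
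\end{abstract}

\noindent{\bf Keywords: Quasilinear parabolic equation, Exact controllability, Reachable set, Multiplicative control, Mobile support}

\section{Introduction and main results}\label{s1}

A linear parabolic equation with smooth coefficients can be steered to zero from any fixed open region \cite{FI,LR}, and for the heat equation any space-time set of positive measure will do \cite{AEWZ}. A fixed small region does not allow one to reach all the states of a Sobolev space, because the solution is smooth away from that region. For the one-dimensional heat equation with boundary controls, the reachable states form a Bergman space of holomorphic functions \cite{HO}. For semilinear equations, the targets reached in \cite{ET,LaR} are small holomorphic functions. For quasilinear equations, the results of \cite{Bec,KLZ,LZ} are local and concern the zero state or given trajectories.

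Multiplicative controls with a mobile support were studied by Fern\'andez and Khapalov \cite{FK}. They showed that the one-dimensional heat equation is approximately controllable between nonnegative states if the control interval may jump finitely many times, and is not if the interval is fixed. A degenerate equation is treated in \cite{LG}. L.~Liu \cite{Liu} raised the problem for the quasilinear equation $y_t-(a(y)y_x)_x=uy\chi_{\omega(t)}$, and stated an approximate controllability theorem for small smooth initial data. These works leave two questions open. Which states can be reached \emph{exactly}? And how must the support move in order to reach them? We answer both, in any dimension and with no smallness assumption.

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$ boundary. Put $d(x)=\dist(x,\partial\Omega)$ and $Q_T=\Omega\times(0,T)$, where $T>0$ is arbitrary. For $j\in\{0,1\}$ we consider
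\begin{equation}\label{Q}
\left\{\begin{array}{ll}
y_t-\dv(a(y)\nabla y)=u(x,t)\,y^j\,\chi_{\omega(t)}(x)&\text{in }Q_T,\\[1mm]
y=0&\text{on }\partial\Omega\times(0,T),\\[1mm]
y(\cdot,0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The control is multiplicative for $j=1$ and additive for $j=0$. For this system we always assume that
\begin{equation}\label{hyp}
a\in C^2(\R),\quad \inf a>0,\quad y_0\in L^\infty(\Omega),\quad\text{and, if }j=1,\quad y_0\ge0,\ y_0\not\equiv0.
\end{equation}
About the support we assume only that $E=\{(x,t)\in Q_T:x\in\omega(t)\}$ is measurable. The reachable set is
\[
F_{y_0,\omega}(T)=\{y(\cdot,T):u\in L^\infty(Q_T)\}.
\]

Write $P_r(x)=B_r(x)\times(T-r^2,T)$. The relevant geometric condition is the following:
\begin{equation}\tag{G}\label{G}
\exists\,\gamma,\bar r>0:\qquad |E\cap P_r(x)|\ge\gamma r^{n+2}\quad\text{for all }x\in\overline\Omega,\ 0<r\le\bar r.
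\end{equation}

To describe the targets, let $A(y)=\int_0^ya(\sigma)\,d\sigma$, and let $e^{s\Delta}$ be the Dirichlet heat semigroup of $\Omega$. Denote by $\mathcal R_j$ the set of $y_d\in L^\infty(\Omega)$ such that
\begin{equation}\label{Rj}
\sup_{0<s\le1}\ s\,\big\|d^{-j}\Delta^2e^{s\Delta}A(y_d)\big\|_{L^\infty(\Omega)}<\infty
\end{equation}
and, if $j=1$, $y_d\ge cd$ for some $c>0$. For $j=0$, \eqref{Rj} is the semigroup form of Zygmund regularity of order two. For $j=1$ it carries a weight at the boundary.

Denote by $\mathcal S_j$ the set of $y_d\in H^1_0(\Omega)\cap L^\infty(\Omega)$ such that $|\Delta A(y_d)|\le Cd^j$ and, if $j=1$, $y_d\ge cd$, for some $C,c>0$. These are steady states for bounded controls acting on all of $\Omega$.

We begin with the obstructions.

\begin{theorem}\label{T1}
Assume \eqref{hyp}. Then $\mathcal S_j\subset\mathcal R_j$, and $F_{y_0,\omega}(T)\subset\mathcal R_j$ for every support. If \eqref{G} fails, then some element of $\mathcal S_j$ does not belong to $F_{y_0,\omega}(T)$.
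\end{theorem}

Our main result says that there are no others.

\begin{theorem}\label{T2}
Assume \eqref{hyp}. Then $F_{y_0,\omega}(T)=\mathcal R_j$ if and only if \eqref{G} holds.
\end{theorem}

The support $\omega(t)\equiv\Omega$ satisfies \eqref{G}. Hence \eqref{G} characterizes the mobile supports that are as effective as the whole domain. For smooth targets, the answer takes an elementary form.

\begin{corollary}\label{C1}
Assume \eqref{hyp} and \eqref{G}. If $j=0$, a target $y_d\in C^2(\overline\Omega)$ is reachable if and only if it vanishes on $\partial\Omega$. If $j=1$, a target $y_d\in C^3(\overline\Omega)$ is reachable if and only if $y_d>0$ in $\Omega$ and
\[
y_d=0,\qquad\partial_\nu y_d<0,\qquad\dv(a(y_d)\nabla y_d)=0\qquad\text{on }\partial\Omega.
\]
\end{corollary}

\begin{remark}\rm
The targets of Corollary \ref{C1} for $j=1$ are dense among the nonnegative functions of $L^2(\Omega)$. So approximate controllability by bounded controls holds globally, with one support for all data. On the other hand, $0\notin\mathcal R_1$. Thus the exact steering to rest mentioned in the abstract of \cite{Liu} is impossible with a bounded multiplicative control. No result of \cite{Liu} is used below.
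\end{remark}

To our knowledge the criterion is new even for the heat equation. In the linear case it holds in the whole $L^p$ scale. Consider
\begin{equation}\label{L}
y_t-\dv(b(x,t)\nabla y)=v\chi_{\omega(t)}\ \text{ in }Q_T,\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0,
\end{equation}
where
\begin{equation}\label{hb}
b\in C(\overline{Q_T};\R^{n\times n})\text{ is symmetric and positive definite},\qquad\nabla_xb\in L^\infty(Q_T).
\end{equation}
For $1<p<\infty$, let $\mathbb W_p$ consist of the functions of $W^{2,1}_p(Q_T)$ that vanish on the lateral boundary. Let $\mathcal B_p=\{y(\cdot,T):y\in\mathbb W_p\}$, with the quotient norm. This is a Besov space of order $2-2/p$, and $\mathcal B_2=H^1_0(\Omega)$.

\begin{theorem}\label{T3}
Assume \eqref{hb}, and let $1<p<\infty$ and $y_0\in L^p(\Omega)$. The set $\{y(\cdot,T):v\in L^p(Q_T)\}$ of states reached by \eqref{L} equals $\mathcal B_p$ if and only if \eqref{G} holds.
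\end{theorem}

For a rigid support, such as the interval of \cite{FK,Liu}, condition \eqref{G} determines the order of the speed.

\begin{corollary}\label{C2}
Let $\omega(t)=\Omega\cap B_l(X(t))$, where $0<2l<\diam\Omega$ and $X:[0,T)\to\R^n$ is measurable.
\begin{enumerate}
\item[(i)] For every $\kappa>0$ there is a smooth path with $|X'(t)|\le\kappa/(T-t)$ for which \eqref{G} holds.
\item[(ii)] If \eqref{G} holds, then the total variation of $X$ on $[0,T-\tau]$ is at least $c\log(1/\tau)$ for some $c>0$ and all small $\tau$. This excludes finitely many switches, and also speeds $o(1/(T-t))$.
\end{enumerate}
\end{corollary}

The method also applies when the support is a point and the control depends on time only.

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(i)] There is a path $X:[0,T)\to\Omega$, piecewise constant on compact subintervals and depending only on $\Omega$ and $T$, with the following property. Assume \eqref{hb}, and let $1<p<\infty$, $y_0\in L^p(\Omega)$ and $y_d\in\mathcal B_p$. Then, for some $v\in L^p(0,T)$, the solution of \eqref{L} with right-hand side $v(t)\delta_{X(t)}$, given by Duhamel's formula, satisfies $y(\cdot,T)=y_d$.
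\item[(ii)] Let $\Omega=(0,1)$, $\kappa>0$ and $X(t)=\dist(\kappa\log(T-t),2\mathbb Z)$. Assume \eqref{hyp}, and let $y_d\in\mathcal R_j$. Then, for some $u\in L^\infty(0,T)$, problem \eqref{Q} with right-hand side $u(t)y^j\delta_{X(t)}$ has a bounded weak solution with $y(\cdot,T)=y_d$.
\end{enumerate}
\end{theorem}

The closest earlier condition is the integral thickness of Beauchard, Egidi and Pravda-Starov \cite{BEP}. Alphonse and Martin \cite{AM} proved that it characterizes approximate null controllability with uniform cost on $\R^n$, for diffusion coefficients that depend analytically on time alone. Condition \eqref{G} asks for integral thickness at every small scale, and our Lemma \ref{step} is a version of their sufficiency result for domains, variable coefficients and weighted $L^p$ norms. Condition \eqref{G} is also the parabolic counterpart of Luecking's condition for dominating sets of Bergman spaces \cite{Lu1}, and weak limits of measures are used for a similar purpose in \cite{Lu2}. For earlier work on moving points and moving actuators, see \cite{AKR,CZ,Kh}.

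The proofs borrow three further devices: the duality between weak observability and control with bounded cost \cite{TWX}, the splitting of time into intervals that accumulate at $T$ \cite{LR,LTT}, and the staircase argument \cite{PZ}. The main point here is that, under \eqref{G}, each interval $(T-r^2,T-\theta r^2)$ can be used to reduce the error by any prescribed factor, at a cost that is invariant under parabolic scaling. On such an interval the coefficients are almost constant at scale $r$. We therefore need no Carleman estimate, and no unique continuation for variable coefficients.

Section \ref{s2} proves the negative results. Section \ref{s3} treats linear equations. Section \ref{s4} shows how to pass from one trajectory of a quasilinear equation to another; there we allow matrix diffusion, convection and reaction. Section \ref{s5} completes the proof of Theorem \ref{T2} and its corollaries.

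\section{Noncontrollability when condition (G) fails}\label{s2}

Throughout, $\Gamma_s(x)=s^{-n/2}e^{-c|x|^2/s}$, where $c>0$ may decrease from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We put
\[
\mathcal C=\{g\in C^1(\overline\Omega):g|_{\partial\Omega}=0\},\qquad\|g\|_{\mathcal C}=\|g\|_\infty+\|\nabla g\|_\infty,
\]
so that $|g|\le d^j\|g\|_{\mathcal C}$. Weak solutions are taken in $L^2(0,T;H^1_0(\Omega))\cap C([0,T];L^2(\Omega))$.

We recall some classical facts (see \cite[Ch.~III--V]{LSU} and \cite{Lie}). For bounded $u$, problem \eqref{Q} has a unique bounded weak solution. For $t>0$ it is H\"older continuous up to the boundary, by the De Giorgi--Nash theorem. Hence so is $\nabla y$, by the Schauder theory in divergence form. The $L^p$ theory then gives, for $w=A(y)$ and all $t_0>0$, $p<\infty$,
\begin{equation}\label{reg}
w\in W^{2,1}_p(\Omega\times(t_0,T)),\qquad y\in C([t_0,T];\mathcal C),\qquad w_t=a(y)\big(\Delta w+uy^j\chi_E\big).
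\end{equation}
If $j=1$, the strong maximum principle and Hopf's lemma give
\begin{equation}\label{hopf}
y(\cdot,T)\ge cd\quad\text{for some }c>0.
\end{equation}

Let $H_s(x,\xi)$ be the kernel of $e^{s\Delta}$.

\begin{lemma}\label{ker}
For each $m\ge0$, and for $s>0$ in a bounded interval,
\begin{align}
|\nabla_x^i\partial_s^mH_s(x,\xi)|&\le Cs^{-m-i/2}\,\Gamma_s(x-\xi),\qquad i=0,1,\label{K0}\\
|\partial_s^mH_s(x,\xi)|\,d(\xi)^j&\le Cs^{-m}d(x)^j\,\Gamma_s(x-\xi),\qquad j=0,1.\label{K}
\end{align}
\end{lemma}

\emph{Proof of Lemma \ref{ker}.} For $2m+i\le2$, \eqref{K0} is \cite[Ch.~IV, Theorem 16.3]{LSU}. The general case follows from $\Delta^me^{s\Delta}=e^{s'\Delta}(\Delta e^{s'\Delta})^m$ with $s'=s/(m+1)$. If $d(x)\le\sqrt s$, we integrate the gradient from the boundary point nearest to $x$. In all cases we obtain
\[
|\partial_s^mH_s(x,\xi)|\le Cs^{-m}\min\{1,d(x)/\sqrt s\}\,\Gamma_s(x-\xi).
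\]
Since $\min\{1,d(x)/\sqrt s\}\,d(\xi)\le d(x)(1+|x-\xi|/\sqrt s)$, this gives \eqref{K}.\endpf

The next estimate bounds the quantity in \eqref{Rj} by a local density of $E$. Set
\[
\Theta(x_0,s)=\iint_E\frac{s\,dx\,dt}{(s+T-t+|x-x_0|^2)^{2+n/2}}.
\]
By scaling, for every $L\ge1$,
\begin{equation}\label{Th}
\Theta(x_0,s)\le C,\qquad\Theta(x_0,s)\le s^{-1-n/2}|E\cap P_{L\sqrt s}(x_0)|+CL^{-2}.
\end{equation}

\begin{proposition}\label{up}
Let $y$ solve \eqref{Q} with $u\in L^\infty(Q_T)$, and let $w=A(y)$. There is $C$, depending on $y$ and $u$, such that for all $x_0\in\Omega$ and $0<s\le1$,
\begin{equation}\label{upe}
s\,\big|\Delta^2e^{s\Delta}w(T)\big|(x_0)\le Cd(x_0)^j\big(\Theta(x_0,s)+s^{1/4}\big).
\end{equation}
\end{proposition}

\emph{Proof of Proposition \ref{up}.} \emph{Step 1.} We show that
\begin{equation}\label{time}
|y(x,T)-y(x,T-\tau)|\le C\tau^{3/4}d(x)^j,\qquad0<\tau\le T/2.
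\end{equation}
Let $p=2(n+2)$. On $\Omega\times(T/4,T)$ we have $|y|\le Cd$. So \eqref{reg} gives
\[
w_t-a(0)\Delta w=(a(y)-a(0))\Delta w+a(y)uy^j\chi_E=d^jf,\qquad f\in L^p(\Omega\times(T/4,T)).
\]
By \eqref{K} and H\"older's inequality, $\|d^{-j}\partial_s^me^{a(0)s\Delta}(d^jg)\|_\infty\le Cs^{-m-\frac n{2p}}\|g\|_p$ for $m=0,1$. Duhamel's formula from the time $T/4$ therefore yields
\begin{align*}
\|d^{-j}(w(T)-w(T-\tau))\|_\infty\le{}&C\tau+C\int_0^\tau s^{-\frac n{2p}}\|f(T-s)\|_p\,ds\\
&+C\int_0^{3T/4-\tau}\min\{1,\tau/s\}\,s^{-\frac n{2p}}\|f(T-\tau-s)\|_p\,ds.
\end{align*}
By H\"older's inequality the right-hand side is at most $C\tau^{1-\frac{n+2}{2p}}=C\tau^{3/4}$. Since $A^{-1}$ is Lipschitz, \eqref{time} follows.

\emph{Step 2.} Fix $x_0$ and $s$. Put $a_*=a(y(x_0,T))$ and $\tau=T-t$, and for $T/2\le t\le T$ define
\[
R(x,t)=\int_{y(x,T)}^{y(x,t)}(a(\sigma)-a_*)\,d\sigma,\qquad\psi(x,t)=s\,\partial_\sigma^2H_\sigma(x_0,x)\big|_{\sigma=s+a_*\tau}.
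\]
Then $R(T)=0$ and $(w-R)_t=a_*y_t=a_*(\Delta w+uy^j\chi_E)$. Also $\psi_t+a_*\Delta\psi=0$, and $w$ and $\psi$ vanish on $\partial\Omega$. Integrating by parts, we get
\begin{equation}\label{id}
s\,\Delta^2e^{s\Delta}w(T)(x_0)=\int_\Omega(w-R)\psi\,dx\Big|_{t=T/2}+\int_{T/2}^T\!\int_\Omega\big(a_*uy^j\chi_E\psi-R\psi_t\big)\,dx\,dt.
\end{equation}
The function $y(\cdot,T)$ is Lipschitz. Together with \eqref{time}, this gives
\[
|R(x,t)|\le C(|x-x_0|+\sqrt\tau)\,\tau^{3/4}d(x)^j.
\]
By \eqref{K},
\[
d(x)^j\big(|\psi|+(s+\tau)|\psi_t|\big)\le Cd(x_0)^j\,s(s+\tau)^{-2}\,\Gamma_{s+\tau}(x-x_0).
\]
Hence the three terms on the right of \eqref{id} are bounded by $Cd(x_0)^j$ times, respectively,
\[
s,\qquad\Theta(x_0,s),\qquad s\int_0^\infty(s+\tau)^{-7/4}d\tau=\tfrac43s^{1/4}.
\]
This proves \eqref{upe}.\endpf

Every small ball $B_r(x)$ with $x\in\overline\Omega$ contains a ball of radius $cr$ that lies in $\Omega$. So, if \eqref{G} fails, there are points $x_k$ and radii $r_k\to0$ such that
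\begin{equation}\label{holes}
B_{r_k}(x_k)\subset\Omega,\qquad\gamma_k:=r_k^{-n-2}|E\cap P_{r_k}(x_k)|\to0.
\end{equation}

\emph{Proof of Theorem \ref{T1}.} For $y_d\in\mathcal S_j$ we have $\Delta^2e^{s\Delta}A(y_d)=\partial_se^{s\Delta}\Delta A(y_d)$, so \eqref{K} gives $y_d\in\mathcal R_j$. The inclusion $F_{y_0,\omega}(T)\subset\mathcal R_j$ follows from \eqref{hopf}, \eqref{Th} and \eqref{upe}.

Suppose now that \eqref{holes} holds and that $\mathcal S_j\subset F_{y_0,\omega}(T)$. Choose $L_k\to\infty$ with $L_k^{n+2}\gamma_k\to0$, and put $s_k=(r_k/L_k)^2$. Then $\Theta(x_k,s_k)\to0$ by \eqref{Th}, and $d(x_k)/\sqrt{s_k}\to\infty$. Define
\[
K_k(x)=s_k\,\partial_sH_{s_k}(x_k,x)\,\frac{d(x)^j}{d(x_k)^j}.
\]

Let $h\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}h>0$, and let $w_h\in H^1_0(\Omega)$ solve $-\Delta w_h=d^jh$. By Hopf's lemma, $A^{-1}(w_h)\in\mathcal S_j$. This state is reachable by assumption, so \eqref{upe} gives $\int_\Omega K_kh\,dx\to0$. Every bounded function is a difference of two such $h$. Therefore $K_k\to0$ weakly in $L^1(\Omega)$. By the Dunford--Pettis theorem the sequence is uniformly integrable, and so
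\begin{equation}\label{ui}
\int_{B_{\sqrt{s_k}}(x_k)}|K_k|\,dx\to0.
\end{equation}

On the other hand, let $\mathcal G(\xi,\sigma)=(4\pi\sigma)^{-n/2}e^{-|\xi|^2/4\sigma}$. The difference
\[
\mathcal G(\xi,\sigma)-s_k^{n/2}H_{s_k\sigma}(x_k,x_k+\sqrt{s_k}\,\xi)
\]
solves the heat equation in a domain containing $B_{L_k}(0)$. It has zero initial value, and its boundary values tend to zero uniformly. By the maximum principle and interior estimates, its $\sigma$-derivative at $\sigma=1$ tends to zero uniformly on $B_1(0)$. Moreover, $d(x)/d(x_k)\to1$ uniformly on $B_{\sqrt{s_k}}(x_k)$. Thus the integral in \eqref{ui} tends to $\int_{B_1}|\partial_\sigma\mathcal G(\xi,1)|\,d\xi>0$, a contradiction.\endpf

\emph{Proof of the necessity in Theorem \ref{T3}.} By maximal regularity \cite[Ch.~IV, \S9]{LSU}, the solution of \eqref{L} with $y_0=0$ satisfies $\|y\|_{\mathbb W_p}\le C\|v\|_{L^p(Q_T)}$. A cut-off in time shows that uncontrolled solutions belong to $\mathcal B_p$ at time $T$. So the reachable set is always contained in $\mathcal B_p$, and we may take $y_0=0$.

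Suppose that this set equals $\mathcal B_p$ and that \eqref{holes} holds. Fix $0\not\equiv\zeta\in C_c^\infty(B_1)$, and put $g_k(x)=r_k^2\zeta((x-x_k)/r_k)$. This is the final value of $g_k(x)(1-(T-t)/r_k^2)_+$, so $\|g_k\|_{\mathcal B_p}\le Cr_k^{(n+2)/p}$. By the open mapping theorem there are controls $v_k$, with solutions $y_k$, such that
\[
y_k(T)=g_k,\qquad\|v_k\|_{L^p(Q_T)}+\|y_k\|_{\mathbb W_p}\le Cr_k^{(n+2)/p}.
\]

On $B_1\times(-1,0)$, let $Y_k(x,t)=r_k^{-2}y_k(x_k+r_kx,T+r_k^2t)$. Then $\partial_tY_k$ and $\nabla^2Y_k$ are bounded in $L^p$, and $Y_k(\cdot,0)=\zeta$. Hence $Y_k$ is bounded in $W^{2,1}_p$. By H\"older's inequality, the right-hand side of the equation for $Y_k$ has $L^1$ norm at most $C\gamma_k^{1-1/p}$.

Along a subsequence, $Y_k$ therefore converges weakly to a solution $Y$ of a homogeneous parabolic equation with constant coefficients, and $Y(\cdot,0)=\zeta$. By the interior estimates for such equations, $Y(\cdot,0)$ is real analytic in $B_1$. This contradicts the choice of $\zeta$.\endpf

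\section{Exact controllability of linear parabolic equations by additive control}\label{s3}

To treat sets and points together, we let the control act through a finite measure $\mu$ on $Q_T$. For $0<\theta<1/4$ and small $r>0$, put
\[
t^-=T-r^2,\qquad t^+=T-\theta r^2,\qquad S_r=\Omega\times(t^-,t^+),
\]
\[
S_r'=\{(x,t)\in Q_T:d(x)>\theta r,\ \ 2\theta r^2<T-t<(1-\theta)r^2\}.
\]
Let $\mu_r$ be the restriction of $\mu$ to $S_r'$. For $x\in\overline\Omega$, define a measure $\nu_{x,r}$ on $\overline{B_1}\times[2\theta,1-\theta]$ by
\[
\int\Phi\,d\nu_{x,r}=r^{-n-2}\int_{P_r(x)}\Phi\Big(\frac{\xi-x}r,\frac{T-t}{r^2}\Big)\,d\mu_r(\xi,t).
\]
We shall use the following properties, for a fixed $\theta$.

\begin{enumerate}
\item[(H1)] The masses of the $\nu_{x,r}$ are uniformly bounded for small $r$. Moreover, if $r_k\to0$ and $\nu_{x_k,r_k}\to\nu$ weakly, then for some $s$ the slice $\{\xi:(\xi,s)\in\supp\nu\}$ has positive measure in $\R^n$.
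\item[(H2)] For each value of the constant $c$ in $\Gamma$, we have $\int_{\{s<t\}}\Gamma_{t-s}(x-\xi)\,d\mu_r(\xi,s)\le Cr^2$ for all $(x,t)\in\overline{S_r}$ and all small $r$.
\end{enumerate}

We are interested in three measures.

\begin{enumerate}
\item[(a)] $\mu=\chi_E\,dx\,dt$, where $E$ satisfies \eqref{G}.
\item[(b)] $\mu=\delta_{X(t)}\,dt$, with $\Omega$ and $X$ as in Theorem \ref{T4}(ii).
\item[(c)] $\mu=\delta_{X(t)}\,dt$, where $n$ is arbitrary and $X$ is defined as follows. For each large $k$, divide $I_k=[T-\frac1k,T-\frac1{k+1})$ into equal subintervals, one for each point of $\Omega\cap k^{-1}\mathbb Z^n$. On each subinterval, $X$ rests at the corresponding point. At earlier times $X$ is constant.
\end{enumerate}

\begin{lemma}\label{ex}
If $\theta$ is small enough, the measures {\rm(a)} and {\rm(b)} satisfy {\rm(H1)} and {\rm(H2)}, and the measure {\rm(c)} satisfies {\rm(H1)}.
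\end{lemma}

\emph{Proof of Lemma \ref{ex}.} (a) Since $\partial\Omega$ is smooth, $|(P_r(x)\cap Q_T)\setminus S_r'|\le C\theta r^{n+2}$. So, for small $\theta$ and $r$,
\begin{equation}\label{half}
|E\cap P_r(x)\cap S_r'|\ge\tfrac\gamma2r^{n+2},\qquad x\in\overline\Omega.
\end{equation}
Any limit $\nu$ is then nonzero and bounded by Lebesgue measure, and (H1) follows from Fubini's theorem. Property (H2) holds because $\int_{\R^n}\Gamma_s\,dx$ does not depend on $s$.

(b) Choose $\theta$ with $\kappa\log\frac{1-\theta}{2\theta}>2$. During the time interval of $S_r'$, the path consists of a bounded number of monotone arcs, and one of them crosses all of $(0,1)$. The speed lies between $V=\kappa r^{-2}$ and $V/(2\theta)$. Hence the projection of $\nu_{x,r}$ on the space axis has uniformly bounded density, and its mass is bounded below. Each arc stays in $B_r(x)$ during a time interval of length at most $2r/V$, which is $O(r)$ after rescaling. So a limit $\nu$ is carried by finitely many lines $\{s=\text{const}\}$. On one of them it is nonzero and absolutely continuous. This proves (H1).

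For (H2), take the part of one arc with times at most $t$. Let $t-\sigma_0$, $\sigma_0\ge0$, be the time at which this part is closest to $x$. By monotonicity, $|x-X(t-\sigma)|\ge V|\sigma-\sigma_0|$ on it. Its contribution is therefore at most
\[
\int_0^\infty\sigma^{-1/2}e^{-cV^2(\sigma-\sigma_0)^2/\sigma}\,d\sigma=\frac{\sqrt{\pi/c}}V=Cr^2.
\]

(c) Consider a cube of side $1/k$ centred at a point of $\Omega\cap k^{-1}\mathbb Z^n$, and its product with $I_k$. The $\mu$-measure of this cell is $|\Omega|^{-1}+o(1)$ times its volume. On $S_r'$ the index $k$ is comparable to $r^{-2}$, so the rescaled cells have diameter $O(r)$. Thus the masses are bounded, and the limits $\nu$ are $|\Omega|^{-1}$ times those of case (a) with $E=Q_T$.\endpf

Fix $\mu$ and $\theta$ satisfying (H1), and fix $\Lambda\ge1$. On $S_r$ we consider operators
\[
\mathcal Lz=z_t-\dv(b\nabla z+qz)-q_0z
\]
with bounded measurable coefficients, where $b$ is symmetric and $\Lambda^{-1}I\le b\le\Lambda I$. For $0<\eta\le1$, we call $\mathcal L$ \emph{$\eta$-flat} if
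\[
r+r\sup|q|+r^2\sup|q_0|\le\eta
\]
and $|b(x,t)-b(x',t')|\le\eta$ for all points of $S_r$ with $|x-x'|\le r/\eta$.

Let $G$ be the Dirichlet Green function of such an operator. Aronson's estimate \cite{Ar}, applied after rescaling by $r$, gives
\begin{equation}\label{Ar}
0\le G(x,t;\xi,s)\le C\,\Gamma_{t-s}(x-\xi),\qquad t^-\le s<t\le t^+,
\end{equation}
with constants depending only on $n$ and $\Lambda$. For $g\in L^1(\Omega)$, the solution of the adjoint equation with final value $g$ is
\[
\varphi(x,t)=\int_\Omega G(\xi,t^+;x,t)g(\xi)\,d\xi.
\]
It is continuous on $\overline\Omega\times[t^-,t^+)$.

\begin{lemma}\label{obs}
For every $\varepsilon>0$ there are $\eta,M>0$ with the following property. If $\mathcal L$ is $\eta$-flat on $S_r$, $g\in L^1(\Omega)$ and $x\in\Omega$, then
\begin{equation}\label{obse}
|\varphi(x,t^-)|\le Mr^{-n-2}\int_{P_r(x)}|\varphi|\,d\mu_r+\varepsilon r^{-n}\int_\Omega e^{-|x-\xi|/r}|g(\xi)|\,d\xi.
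\end{equation}
\end{lemma}

\emph{Proof of Lemma \ref{obs}.} Suppose not. Then for each large $k$, \eqref{obse} fails with $\eta=1/k$ and $M=k$, for some $r_k$, $\mathcal L_k$, $g_k$ and $x_k$. Put $\Omega_k=(\Omega-x_k)/r_k$ and
\[
\Phi_k(x,s)=\varphi_k(x_k+r_kx,T-r_k^2s),\qquad x\in\Omega_k,\quad\theta<s\le1,
\]
and extend $\Phi_k$ by zero outside $\Omega_k$. After normalization,
\begin{equation}\label{norm}
|\Phi_k(0,1)|=1,\qquad\int|\Phi_k|\,d\nu_{x_k,r_k}\le\frac1k,\qquad\int_{\Omega_k}e^{-|\xi|}|g_k(x_k+r_k\xi)|\,d\xi\le\frac1\varepsilon.
\end{equation}
Since $e^{-c|x-\xi|^2}\le Ce^{|x|-|\xi|}$, the last inequality and \eqref{Ar} give
\begin{equation}\label{growth}
|\Phi_k(x,s)|\le C\varepsilon^{-1}(s-\theta)^{-n/2}e^{|x|}.
\end{equation}
The sets $\Omega_k$ satisfy a uniform exterior ball condition. By the interior and boundary H\"older estimates \cite[Ch.~III, \S10]{LSU}, the $\Phi_k$ are equicontinuous on compact subsets of $\R^n\times(\theta,1]$.

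We pass to a subsequence along which $\Phi_k\to\Phi$ locally uniformly, $\nu_{x_k,r_k}\to\nu$ weakly, and $\Omega_k$ converges locally to a set $D$, which is $\R^n$ or an open half-space. By flatness we may also assume that the rescaled matrices $b_k$ converge locally uniformly to a constant matrix $b_\infty$. The rescaled lower-order coefficients tend to zero, and Caccioppoli's inequality bounds $\nabla\Phi_k$ locally in $L^2$. Consequently $\Phi$ is continuous, vanishes for $x\notin D$, and satisfies
\[
\Phi_s=\dv(b_\infty\nabla\Phi)\quad\text{in }D\times(\theta,1).
\]

By \eqref{norm}, $\Phi=0$ on $\supp\nu$. This support lies in $D\times[2\theta,1-\theta]$, because $d>\theta r$ on $S_r'$. By (H1), there is $s_0\in[2\theta,1-\theta]$ such that $\Phi(\cdot,s_0)$ vanishes on a subset of $D$ of positive measure. This function is real analytic in the connected set $D$, so it vanishes identically. In view of \eqref{growth}, the maximum principle for solutions of exponential growth gives $\Phi=0$ for $s\ge s_0$. This contradicts $|\Phi(0,1)|=1$.\endpf

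We now turn to the controlled problem
\begin{equation}\label{slab}
\mathcal Lz=v\mu_r-f\ \text{ in }S_r,\qquad z|_{\partial\Omega}=0,\qquad z(t^-)=z_0.
\end{equation}
Its solution is defined by Duhamel's formula with the kernel $G$. For bounded data and the measures (a) and (b), the right-hand side belongs to $L^2(t^-,t^+;H^{-1}(\Omega))$, and this is the usual weak solution.

\begin{lemma}\label{step}
For every $\varepsilon>0$ there are $\eta>0$ and $M\ge1$ with the following property. Let $\mathcal L$ be $\eta$-flat on $S_r$. Let $1<p\le\infty$, $1/p+1/p'=1$ and $\rho=(d+r)^j$, $j\in\{0,1\}$. For all $z_0\in L^p(\Omega)$ and $f\in L^p(S_r)$, there is a control $v$ in \eqref{slab} such that
\begin{align}
\|v/\rho\|_{L^p(\mu_r)}&\le Mr^{-2/p'}\|z_0/\rho\|_p,\label{cost}\\
\|z(t^+)/\rho\|_p&\le\varepsilon\|z_0/\rho\|_p+Mr^{2/p'}\|f/\rho\|_{L^p(S_r)}.\label{contr}
\end{align}
If $p=\infty$ and {\rm(H2)} holds, then also
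\begin{equation}\label{sup}
\|z/\rho\|_{L^\infty(S_r)}\le M\big(\|z_0/\rho\|_\infty+r^2\|f/\rho\|_{L^\infty(S_r)}\big).
\end{equation}
\end{lemma}

\emph{Proof of Lemma \ref{step}.} The weight satisfies
\begin{equation}\label{slow}
\rho(x)\le(1+|x-\xi|/r)\,\rho(\xi),\qquad x,\xi\in\Omega.
\end{equation}
Multiply \eqref{obse} by $\rho(x)$ and take the $L^{p'}$ norm in $x$. For the first term on the right, use \eqref{slow}, H\"older's inequality with $\mu_r(P_r(x))\le Cr^{n+2}$, and Fubini's theorem. For the second, use \eqref{slow} and Young's inequality. If Lemma \ref{obs} is applied with $\varepsilon/C(n)$ in place of $\varepsilon$, the result is
\begin{equation}\label{wobs}
\|\rho\varphi(t^-)\|_{p'}\le M_1r^{-2/p'}\|\rho\varphi\|_{L^{p'}(\mu_r)}+\varepsilon\|\rho g\|_{p'}.
\end{equation}

Regard the right-hand side of \eqref{wobs} as a norm on pairs in $L^{p'}(\mu_r)\times L^{p'}(\Omega)$. Consider the subspace of pairs $(\varphi,g)$ in which $\varphi$ is the adjoint solution with final value $g$. On it, the functional $-\int_\Omega z_0\varphi(t^-)\,dx$ has norm at most $\|z_0/\rho\|_p$. Since $p'<\infty$, the Hahn--Banach theorem gives $v$ and $z_1$ such that \eqref{cost} holds with the constant $M_1$, $\|z_1/\rho\|_p\le\varepsilon\|z_0/\rho\|_p$, and
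\[
\int_\Omega z_0\varphi(t^-)\,dx+\int v\varphi\,d\mu_r=\int_\Omega z_1g\,dx\qquad\text{for all }g\in L^{p'}(\Omega).
\]
When $f=0$, the left-hand side is $\int_\Omega z(t^+)g\,dx$, and so $z(t^+)=z_1$.

Finally, \eqref{Ar} and \eqref{slow} give $G(x,t;\xi,s)\rho(\xi)\le C\rho(x)\Gamma_{t-s}(x-\xi)$, because $t-s\le r^2$. Hence the contribution of $f$ to $\|z(t)/\rho\|_p$ is at most
\[
C\int_{t^-}^{t^+}\|f(s)/\rho\|_p\,ds\le Cr^{2/p'}\|f/\rho\|_{L^p(S_r)}.
\]
This proves \eqref{contr}. The same kernel bound, together with (H2) and the bound on $v$, gives \eqref{sup} for a larger $M$.\endpf

Iterating this lemma, we can cancel exactly the effect of any distributed source.

\begin{proposition}\label{lin}
Let $\mu$ satisfy {\rm(H1)}, let $b\in C(\overline{Q_T};\R^{n\times n})$ be symmetric and positive definite, and let $1<p<\infty$. For all $z_0\in L^p(\Omega)$ and $f\in L^p(Q_T)$ there is $v$, with $\|v\|_{L^p(\mu)}\le C(\|z_0\|_p+\|f\|_{L^p(Q_T)})$, such that the solution of
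\[
z_t-\dv(b\nabla z)=v\mu-f,\qquad z|_{\partial\Omega}=0,\qquad z(0)=z_0
\]
satisfies $z(T)=0$.
\end{proposition}

\emph{Proof of Proposition \ref{lin}.} Take $\varepsilon=\theta/2$ and $j=0$ in Lemma \ref{step}. Since $b$ is uniformly continuous, there is $r_*$ such that the operator is $\eta$-flat on $S_r$ for all $r\le r_*$. Put
\begin{equation}\label{grid}
r_k=\theta^{k/2}r_*,\qquad t_k=T-r_k^2,\qquad\text{so that }S_{r_k}=\Omega\times(t_k,t_{k+1}).
\end{equation}
Let $v=0$ before $t_0$, and apply Lemma \ref{step} on $S_{r_0},S_{r_1},\dots$ in turn, with $v=0$ outside the sets $S'_{r_k}$. The numbers $m_k=r_k^{-2/p'}\|z(t_k)\|_p$ satisfy
\[
\|v\|_{L^p(\mu_{r_k})}\le Mm_k,\qquad m_{k+1}\le\tfrac12m_k+\theta^{-1}M\|f\|_{L^p(S_{r_k})}.
\]
So $\|(m_k)\|_{\ell^p}\le C(m_0+\|f\|_{L^p(Q_T)})$, which gives the bound on $v$. By the Gaussian bound,
\[
\|z(T)\|_1\le C\Big(\|z(t_k)\|_1+\int_{\{t>t_k\}}|v|\,d\mu+\int_{t_k}^T\|f(t)\|_1\,dt\Big),
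\]
and the right-hand side tends to zero as $k\to\infty$.\endpf

\emph{Proof of the sufficiency in Theorem \ref{T3}, and of Theorem \ref{T4}(i).} Given $y_d\in\mathcal B_p$, choose $\bar y\in\mathbb W_p$ with $\bar y(T)=y_d$. By \eqref{hb}, $f=\bar y_t-\dv(b\nabla\bar y)$ belongs to $L^p(Q_T)$. Apply Proposition \ref{lin} with $z_0=y_0-\bar y(0)$ and the measure (a), respectively (c). Then $y=\bar y+z$ is the required solution.\endpf

\section{Controllability of quasilinear parabolic equations between trajectories}\label{s4}

In this section $\mu$ is the measure (a) or (b), $j\in\{0,1\}$, and
\[
\mathcal N(y)=y_t-\dv\big(\mathbf a(y)\nabla y+\mathbf F(y)\big)-h(y).
\]
The functions $\mathbf a:\R\to\R^{n\times n}$, $\mathbf F:\R\to\R^n$ and $h:\R\to\R$ are of class $C^1$, and $\mathbf a(y)$ is symmetric and positive definite. No growth condition is imposed. Boundary conditions are always homogeneous Dirichlet conditions.

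\begin{theorem}\label{track}
Let $0\le T_0<T$, and let $\tilde y,\bar y\in C([T_0,T];\mathcal C)$ satisfy, in the sense of distributions,
\begin{equation}\label{res}
\mathcal N(\tilde y)=0,\qquad|\mathcal N(\bar y)|\le C\big(d+\sqrt{T-t}\big)^j\qquad\text{in }\Omega\times(T_0,T).
\end{equation}
If $j=1$, assume also that $\tilde y(T),\bar y(T)\ge3c_0d$ for some $c_0>0$. Then there are $u\in L^\infty(\mu)$ and a bounded weak solution of $\mathcal N(y)=uy^j\mu$ in $\Omega\times(T_0,T)$ such that $y(T_0)=\tilde y(T_0)$ and $y(T)=\bar y(T)$.
\end{theorem}

The two trajectories need not be close to each other. We first prove a nonlinear version of Lemma \ref{step}.

\begin{lemma}\label{nstep}
For all $K,\varepsilon>0$ there are $M\ge1$ and $\delta_0\in(0,1)$ with the following property. Let $r\le\delta_0$ and $\rho=(d+r)^j$. Let $g\in C([t^-,t^+];\mathcal C)$ satisfy $\|g(t)\|_{\mathcal C}\le K$ and $\|g(t)-g(t')\|_\infty\le\delta_0$ for all $t,t'$. Let $y^-\in L^\infty(\Omega)$, and assume that
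\[
m:=\|(y^--g(t^-))/\rho\|_\infty\le\delta_0,\qquad\ell:=r^2\|\mathcal N(g)/\rho\|_{L^\infty(S_r)}\le\delta_0.
\]
Then there are $v$ and a weak solution of $\mathcal N(y)=v\mu_r$ in $S_r$, with $y(t^-)=y^-$, such that $z=y-g$ satisfies
\begin{equation}\label{three}
|v|\le Mmr^{-2}\rho,\qquad|z|\le M(m+\ell)\rho,\qquad|z(t^+)|\le(\varepsilon m+M\ell)\rho.
\end{equation}
\end{lemma}

\emph{Proof of Lemma \ref{nstep}.} Let $\Lambda$ be an ellipticity constant for $\mathbf a$ on $[-K-1,K+1]$, and take $\eta$ and $M$ from Lemma \ref{step}. The set
\[
\mathcal D=\{\zeta\in L^2(S_r):|\zeta|\le M(m+\ell)\rho\}
\]
is closed and convex. Its elements satisfy $|\zeta|\le CM\delta_0\le1$ if $\delta_0$ is small. For $\zeta\in\mathcal D$, let $\mathcal L_\zeta$ be the operator with coefficients
\[
b=\mathbf a(g+\zeta),\qquad q=\int_0^1\big[\mathbf a'(g+\sigma\zeta)\nabla g+\mathbf F'(g+\sigma\zeta)\big]d\sigma,\qquad q_0=\int_0^1h'(g+\sigma\zeta)\,d\sigma.
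\]
Then $|q|+|q_0|\le C(K)$. For $|x-x'|\le r/\eta$ we have
\[
|b(x,t)-b(x',t')|\le C(K)\,(r/\eta+\delta_0+M\delta_0).
\]
So every $\mathcal L_\zeta$ is $\eta$-flat, if $\delta_0$ is small enough.

Let $\Psi(\zeta)$ be the set of all $z$ for which, with some $v$, the inequalities \eqref{three} hold and $z$ is the weak solution of
\[
\mathcal L_\zeta z=v\mu_r-\mathcal N(g),\qquad z(t^-)=y^--g(t^-).
\]
This is a convex subset of $\mathcal D$. It is nonempty, by Lemma \ref{step} with $p=\infty$. By the energy estimate, the union of the sets $\Psi(\zeta)$ is bounded in $L^2(t^-,t^+;H^1_0)\cap H^1(t^-,t^+;H^{-1})$. It is therefore relatively compact in $L^2(S_r)$.

The graph of $\Psi$ is closed. Indeed, let $\zeta_k\to\zeta$ and $z_k\to z$ in $L^2(S_r)$, with $z_k\in\Psi(\zeta_k)$. Along a subsequence, the coefficients converge boundedly almost everywhere, $\nabla z_k$ and $z_k(t^+)$ converge weakly in $L^2$, and the controls converge weakly-$*$ in $L^\infty(\mu_r)$. The equation and \eqref{three} pass to the limit.

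By Kakutani's theorem in Banach spaces, there is $z\in\Psi(z)$. Since $\mathcal L_zz=\mathcal N(g+z)-\mathcal N(g)$, the function $y=g+z$ has the required properties.\endpf

\emph{Proof of Theorem \ref{track}.} \emph{Step 1.} We choose a finite chain of states from $\tilde y(T)$ to $\bar y(T)$. Put
\[
K=1+\max_t\big(\|\tilde y(t)\|_{\mathcal C}+\|\bar y(t)\|_{\mathcal C}\big),\qquad\varepsilon=\tfrac12\theta^{3/2},
\]
and take $M$ and $\delta_0$ from Lemma \ref{nstep}. Fix $\delta\in(0,\delta_0]$, with $4M\delta\le\theta c_0$ if $j=1$.

Smooth functions are dense in $\mathcal C$. Approximating the two end states and interpolating linearly between the approximations, we find smooth $g_0,\dots,g_N\in\mathcal C$ such that
\[
\|g_0-\tilde y(T)\|_{\mathcal C}\le\frac\delta8,\qquad\|g_{k+1}-g_k\|_{\mathcal C}\le\frac\delta8\ \ (k<N),\qquad\|g_N-\bar y(T)\|_{\mathcal C}\le\frac\delta8.
\]
We regard them as functions that are constant in time. For $k>N$ we put $g_k=\bar y$.

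Define $r_k$ and $t_k$ by \eqref{grid}, and put
\[
\rho_k=(d+r_k)^j,\qquad\ell_k=r_k^2\|\mathcal N(g_k)/\rho_k\|_{L^\infty(S_{r_k})}.
\]
For $k\le N$ we have $\ell_k\le r_k^{2-j}\|\mathcal N(g_k)\|_\infty$. For $k>N$ we have $\ell_k\le Cr_k^2$, by \eqref{res}. So we can choose $r_*\le\delta$ so small that $t_0>T_0$, that $\theta^{-1/2}M\ell_k\le\delta/4$ for all $k$, and that
\[
\|\tilde y(t)-\tilde y(T)\|_{\mathcal C}\le\frac\delta8,\qquad\|\bar y(t)-\bar y(T)\|_{\mathcal C}\le\frac\delta8\qquad\text{for }t\ge t_0.
\]
For $t\ge t_0$ and every $k$, we then have $\|g_k\|_{\mathcal C}\le K$ and, if $j=1$, $g_k\ge2c_0d$.

\emph{Step 2.} We construct the solution. Let $y=\tilde y$ and $v=0$ up to the time $t_0$, and write
\[
m_k=\|(y(t_k)-g_k(t_k))/\rho_k\|_\infty.
\]
Then $m_0\le\delta$. If $y$ is defined up to $t_k$ and $m_k\le\delta$, we extend it to $S_{r_k}$ by Lemma \ref{nstep} with $g=g_k$, setting $v=0$ outside $S'_{r_k}$. Since $\rho_k\le\theta^{-1/2}\rho_{k+1}$, we obtain
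\begin{equation}\label{rec}
m_{k+1}\le\frac\theta2m_k+\theta^{-1/2}M\ell_k+\|g_{k+1}(t_{k+1})-g_k(t_{k+1})\|_{\mathcal C}.
\end{equation}
The last term is at most $\delta/4$ for $k\le N$, and it vanishes for $k>N$. Hence $m_{k+1}\le\delta$, and the construction continues for all $k$.

\emph{Step 3.} We show that the control is bounded. For $k>N$, \eqref{rec} and $r_{k+1}^2=\theta r_k^2$ give
\[
\frac{m_{k+1}}{r_{k+1}^2}\le\frac12\,\frac{m_k}{r_k^2}+C.
\]
So $\sup_km_k/r_k^2<\infty$. By \eqref{three}, $|v|\le C\rho_k$ on $S'_{r_k}$ with $C$ independent of $k$, and $y-\bar y\to0$ uniformly as $t\to T$. In particular $y$ and $v$ are bounded. By the energy estimate, $y$ is a weak solution of $\mathcal N(y)=v\mu$ on the whole interval $(T_0,T)$, and $y(T)=\bar y(T)$.

If $j=0$, we take $u=v$. If $j=1$, we use the fact that $v$ vanishes outside the sets $S'_{r_k}$. On $S'_{r_k}$ we have $\rho_k\le2d/\theta$. Therefore
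\[
|v|\le Cd\qquad\text{and}\qquad y\ge g_k-2M\delta\rho_k\ge\Big(2c_0-\frac{4M\delta}\theta\Big)d\ge c_0d
\]
on that set. In case (b), $y(\cdot,t)$ is continuous for almost every $t$, so the lower bound holds $\mu$-almost everywhere in both cases. We put $u=v/y$ on the sets $S'_{r_k}$ and $u=0$ elsewhere. Then $u\in L^\infty(\mu)$ and $v=uy$.\endpf

\section{Global controllability of system \eqref{Q}}\label{s5}

From now on $\mathcal N(y)=y_t-\Delta A(y)$. It remains to show that every element of $\mathcal R_j$ is the final value of a function $\bar y$ to which Theorem \ref{track} applies.

\begin{lemma}\label{lift}
Let $y_d\in\mathcal R_j$. Then there is $\bar y\in C([T-1,T];\mathcal C)$ such that $\bar y(T)=y_d$ and $|\mathcal N(\bar y)|\le C(d+\sqrt{T-t})^j$.
\end{lemma}

\emph{Proof of Lemma \ref{lift}.} For $0<s\le1$, put $W(s)=e^{s\Delta}A(y_d)$ and $V=\Delta W=W_s$. By \eqref{Rj},
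\[
|V_s|=|\Delta V|\le Cd^j/s.
\]
We integrate this from $s$ to $1$, using $V(1)\in\mathcal C$. We then apply \eqref{K0} to $V(s)=e^{s\Delta/2}V(s/2)$. This gives
\begin{equation}\label{V}
|V|\le Cd^j\log\frac2s,\qquad|\nabla V|\le Cs^{-1/2}(d+\sqrt s)^j\log\frac2s.
\end{equation}
In particular $\int_0^1\|V\|_{\mathcal C}\,ds<\infty$. So $W\in C([0,1];\mathcal C)$, with $W(0)=A(y_d)$.

Let $\alpha=a\circ A^{-1}\in C^2(\R)$, and define
\[
\beta=1+\alpha(W),\qquad\bar w=W-s\beta V,\qquad\bar y(t)=A^{-1}\big(\bar w(T-t)\big).
\]
By \eqref{V}, $s\beta V\to0$ in $\mathcal C$ as $s\to0$. Hence $\bar y\in C([T-1,T];\mathcal C)$ and $\bar y(T)=y_d$. With $s=T-t$, a direct computation gives
\[
\alpha(\bar w)\,\mathcal N(\bar y)=-\bar w_s-\alpha(\bar w)\Delta\bar w=\big(\alpha(W)-\alpha(\bar w)\big)V+s(\beta V)_s+s\,\alpha(\bar w)\Delta(\beta V).
\]
The first two terms on the right are bounded by $Cs(V^2+|V_s|)$. For the third we write
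\[
\Delta(\beta V)=\big(\alpha'(W)V+\alpha''(W)|\nabla W|^2\big)V+2\alpha'(W)\nabla W\cdot\nabla V+\beta\Delta V.
\]
Since $W$ and $\nabla W$ are bounded, we conclude from \eqref{V} that
\[
|\mathcal N(\bar y)|\le Cs\big(V^2+|V|+|\nabla V|+|\Delta V|\big)\le C(d+\sqrt s)^j.
\]
\endpf

\emph{Proof of Theorem \ref{T2} and of Theorem \ref{T4}(ii).} Theorem \ref{T1} gives the inclusion $F_{y_0,\omega}(T)\subset\mathcal R_j$ and the necessity of \eqref{G}.

Conversely, let $y_d\in\mathcal R_j$ and $T_0=\max\{T/2,T-1\}$. Let $\tilde y$ be the solution of \eqref{Q} with $u=0$, and let $\bar y$ be given by Lemma \ref{lift}. By \eqref{reg}, \eqref{hopf} and the definition of $\mathcal R_j$, the hypotheses of Theorem \ref{track} hold. We use the zero control before $T_0$, and the control of that theorem afterwards. We obtain a bounded control and a bounded weak solution that goes from $y_0$ to $y_d$. For the measure (a), this is the unique bounded weak solution of \eqref{Q}, so $y_d\in F_{y_0,\omega}(T)$. For the measure (b), we obtain Theorem \ref{T4}(ii).\endpf

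\emph{Proof of Corollary \ref{C1}.} A target that satisfies the stated conditions belongs to $\mathcal S_j\subset\mathcal R_j$, and so it is reachable.

Conversely, let $y_d\in\mathcal R_j$. Then $y_d\in\mathcal C$ by Lemma \ref{lift}, which settles the case $j=0$. If $j=1$, the bound $y_d\ge cd$ gives the two sign conditions. For $y_d\in C^3(\overline\Omega)$, the function $V$ in \eqref{V} equals $e^{s\Delta}\Delta A(y_d)$. Given $x_0\in\partial\Omega$, choose $x_s\to x_0$ with $d(x_s)=s^{1/4}$. Since $d(x_s)/\sqrt s\to\infty$, we have $V(x_s,s)\to\Delta A(y_d)(x_0)$ as $s\to0$. By \eqref{V}, this limit is zero.\endpf

\emph{Proof of Corollary \ref{C2}.} (i) Cover $\Omega$, up to a null set, by finitely many balls $B_l(x_i)$. Let $\Xi$ be a smooth periodic curve, of period $P$, such that $|\Xi'|\le\kappa$ and $\Xi$ rests at each $x_i$ for one unit of time in every period. Put $X(t)=\Xi(\log(T-t))$. Then $|X'(t)|\le\kappa/(T-t)$. For $r^2<T$, almost every point of $\Omega$ lies in $\omega(t)$ for a set of times in $(T-r^2,T)$ of measure at least $e^{-P}r^2$. Since $|\Omega\cap B_r(x)|\ge cr^n$ for $x\in\overline\Omega$ and small $r$, condition \eqref{G} follows.

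(ii) Choose $x_1,x_2\in\overline\Omega$ with $|x_1-x_2|=\diam\Omega$. By \eqref{half}, for small $r$ the support meets each of $B_r(x_1)$ and $B_r(x_2)$ at some time in $(T-r^2,T-\theta r^2)$. So the variation of $X$ on this interval is at least $\diam\Omega-2l-2r$. For small $\tau$, the interval $[0,T-\tau]$ contains at least $c\log(1/\tau)$ disjoint intervals of this form with $r$ small. Adding the variations gives the claim.\endpf

\end{document}
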